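\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\Bx}{\bm{x}}
\newcommand{\By}{\bm{y}}
\newcommand{\Bz}{\bm{z}}
\newcommand{\Bt}{\bm{t}}
\newcommand{\Bu}{\bm{u}}
\newcommand{\Bw}{\bm{w}}
\newcommand{\Bf}{\bm{f}}
\newcommand{\Bg}{\bm{g}}
\newcommand{\Bh}{\bm{h}}
\newcommand{\Ba}{\bm{a}}
\newcommand{\Bone}{\bm{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\numberwithin{equation}{section}

\title{Connecting tables of the many-facet Rasch model by large moves or by a small overflow}
\author{Claude}
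\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moves of degree two do not connect the multiway zero-one tables with given
one-way marginals, which form the sample space for exact tests of the
many-facet Rasch model. One can enlarge the moves or let the entries exceed
one, and we ask how much of either is needed. For $n\times\dots\times n$ tables
with at least three facets, we show that every Markov basis for zero-one tables
contains a move that changes a positive proportion of all cells. In contrast,
for every format and arbitrary upper bounds on the cells, moves of degree two
suffice as soon as the bounds are raised by one. For a constant bound they also
suffice when the total overflow is limited to a logarithm of the number of
levels.
\end{abstract}

\noindent
{\it Key words:} bounded contingency tables, complete independence model,
discrepancy, hypergraph degree sequences, Markov basis

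\section{Introduction}
\label{sec:intro}

An exact conditional test by the method of \citet{DS} requires moves that
connect all tables with the observed sufficient statistic. For the Rasch model
these are the two-way zero-one tables with given row and column sums, and
\citet{Ryser} proved that moves of degree two connect them. \citet{RY} obtained
the same conclusion for arbitrary positive upper bounds on the cells.

The many-facet Rasch model \citep{Linacre} has further facets, such as raters,
besides persons and items. Its data form a multiway table with bounded entries
whose one-way marginals are fixed. \citet{HT} found that a move of degree three
is already needed for $3\times3\times3$ zero-one tables. They left open the
description of connecting moves for larger tables, and they asked how Markov
bases depend on the upper bound.

Without the bound, moves of degree two connect every fiber of this model. So
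there are two ways to restore connectivity. We may use larger moves, or we may
keep the moves of degree two and let the entries overflow on the way. This paper
asks how much of each remedy is required, and finds that the answers are very
different.

For $n\times\dots\times n$ zero-one tables with a fixed number $V\ge3$ of
facets, the necessary degree is of order $n^V$, the number of cells
(Theorem~\ref{thm:degree}). Thus no Markov basis improves the degree of the
trivial one by more than a constant factor. On the other hand, any two zero-one
tables of a fiber are connected by moves of degree two through tables with
entries at most two. This holds for every format, and more generally it is
enough to raise arbitrary cell bounds by one (Theorem~\ref{thm:plusone}).
Finally, if we limit the total overflow instead of the overflow in each cell,
then $O(V^2\log n)$ is enough (Theorem~\ref{thm:log}). The last two results give
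irreducible chains for exact tests without any computation of a Graver basis.

Zero-one tables are also simple partite hypergraphs, and the closest earlier
results are stated for hypergraphs. \citet{KL} and \citet{Behrens} connect
uniform hypergraphs with equal degrees by exchanges of two edges, allowing
multiple edges without restriction. \citet{Behrens} also show that exchanges of
fewer than $k$ edges do not suffice for simple $k$-uniform hypergraphs; see
\citet{TZ} for related examples in the theory of simple games. We know of no
earlier lower bound that grows with the number $N$ of vertices when $k$ is
fixed. We obtain the correct order $N^k$ (Corollary~\ref{cor:hyper}). Moves of
unbounded degree were known for three-way tables with fixed \emph{two-way}
marginals \citep{DO}, but there they occur even without upper bounds.

The idea of passing through improper tables goes back to \citet{JM} for Latin
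squares and to \citet{BB} for contingency tables, who allow entries $-1$.
\citet{Holmes} gives general bounds for such relaxations, and \citet{Hubai}
sample 3-partite hypergraphs with a chain in which the degrees may deviate from
their targets. In our relaxations the marginals stay fixed and the entries stay
nonnegative.

The paper is arranged as follows. Notation is fixed in the remainder of this
section. Section~\ref{sec:main} contains the three theorems and their proofs.
In Section~\ref{sec:models} we apply them to the many-facet Rasch model, to
tables with structural zeros and to hypergraphs. Section~\ref{sec:remarks} lists
what remains open.

\subsection{Notation and preliminary facts}
\label{subsec:notation}

There are $V\ge2$ facets with $I_1\ge I_2\ge\dots\ge I_V\ge2$ levels. The set of
cells is $\cI=\prod_v\{1,\dots,I_v\}$, and $I=|\cI|$. We also put
\begin{equation}
\label{eq:rho}
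 \rho=1+\sum_{v=2}^V(I_v-1),
\end{equation}
which does not involve the largest facet.

A \emph{table} is an array $\Bx=(x(i))_{i\in\cI}$ of nonnegative integers, and a
\emph{real table} is an array of nonnegative reals. The sum of the entries is
$|\Bx|$. Inequalities, maxima and rounding are taken entrywise. A cell is
\emph{occupied} if its entry is positive, and \emph{empty} otherwise. The one-way
marginals are
\[
 x_v(\ell)=\sum_{i:\,i_v=\ell}x(i),\qquad 1\le v\le V,\quad 1\le \ell\le I_v,
\]
and $A\Bx$ is the vector of all of them. The set $\cF_{\Bt}$ of tables with
$A\Bx=\Bt$ is a \emph{fiber}, and its \emph{sample size} is the common value of
$|\Bx|$. For an integer $b\ge1$ let
\[
 \cF^{\,b}_{\Bt}=\{\Bx\in\cF_{\Bt}\mid x(i)\le b\text{ for all }i\}.
\]
The case $b=1$ is that of zero-one tables. A \emph{move} is an integer array
$\Bz$ with $A\Bz=\bm{0}$, and its \emph{degree} is the sum of its positive
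entries. We write $\mu_b$ for the least $d$ such that the moves of degree at
most $d$ connect every $\cF^{\,b}_{\Bt}$.

It is convenient to regard $\Bx$ as a collection of $|\Bx|$ \emph{units}, of
which $x(i)$ lie in the cell $i$. A \emph{swap} takes two units and exchanges
their coordinates in some set of facets. A swap that changes the table is a move
of degree two, and every move of degree two arises in this way. Swaps in a single
facet can permute the coordinates of the units in that facet arbitrarily. Hence
swaps connect every $\cF_{\Bt}$.

For $V=2$, the difference of two tables in a fiber is a sum of loops without
cancellation of signs \citep{DS}. Here a \emph{loop} has entries $-1$ and $+1$
alternately on a cycle of distinct cells, in which consecutive cells share a row
and a column in turn.

\section{Results for bounded tables}
\label{sec:main}

\subsection{The degree of the necessary moves}

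Let $M=bI$ be the total capacity of the cells. The difference of two tables
$\Bx,\By\in\cF^{\,b}_{\Bt}$ has degree at most $\min\{|\Bx|,M-|\Bx|\}\le M/2$.
Our first result says that this trivial bound has the right order whenever three
facets have at least $12\log_2M$ levels.

\begin{theorem}
\label{thm:degree}
For $V\ge3$ and $b\ge1$,
\[
 2^{-22}\min\{M,\,2^{I_3/12}\}\le\mu_b\le M/2 .
\]
In particular, for fixed $V$ and $n\times\dots\times n$ zero-one tables,
$\mu_1=\Theta(n^V)$.
\end{theorem}

As in \citet{Liu}, we use weights on the levels to freeze most entries of a
fiber. The remaining cells are arranged in blocks of geometrically growing size,
so that a change in one block forces twice that change in the next. No attempt is
made to optimize the constants.

\begin{proof}
Put $r=\min\{\fl{I_3/12}-1,\ \fl{\log_2M}-19\}$. It suffices to prove
$\mu_b\ge2^{r-2}$. This is trivial for $r<2$, so let $r\ge2$.

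\smallskip\noindent{\bf Step 1: classes of levels.}
Take \emph{nodes} $(\sigma,j)$ with $\sigma=\pm1$ and $0\le j\le r$, and identify
$(+1,0)$ with $(-1,0)$ and $(+1,r)$ with $(-1,r)$. For $1\le j\le r$ the
\emph{link} $[\sigma,j]$ joins its upper node $(\sigma,j)$ to its lower node
$(\sigma,j-1)$. We call $j$ the height of the node or link.

Each node receives three classes of levels, numbered $0,1,2$. They lie in facet
$1$ if its height is even and in facet $2$ if it is odd. Each link receives two
classes of levels of facet $3$, numbered $1,2$. A class of height $j$ in facet $v$
consists of $\lceil 2^{(j-r)/3}I_v/60\rceil$ levels. Each facet has at most six
classes of each height, so it needs at most
\[
 6(r+1)+\frac{I_v}{10\,(1-2^{-1/3})}\le I_v
\]
levels. Thus the classes can be chosen disjoint. The unused levels will have
marginal zero, and we discard them. For $v>3$, all levels of facet $v$ form one
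class. A \emph{block} is a product of classes, one from each facet.

\smallskip\noindent{\bf Step 2: weights.}
Choose real numbers $\xi_{\sigma,j}$, one for each node, which together with $1$
are linearly independent over $\mathbb{Q}$. Give the levels in class $p$ of the
node $(\sigma,j)$ the weight $\xi_{\sigma,j}+2^{-j}p$. Give the levels in class
$c$ of the link $[\sigma,j]$ the weight
$-\xi_{\sigma,j}-\xi_{\sigma,j-1}-2^{1-j}c$. Levels of the facets $v>3$ have
weight zero. The weight $\theta(i)$ of a cell is the sum of the weights of its
levels.

By linear independence, a block has weight zero exactly when it uses class $c$ of
a link, class $p$ of the upper node of this link and class $q$ of its lower node,
with $p+2q=2c$. So each link has four blocks of weight zero, namely
\[
 (p,q,c)=(0,1,1),\quad(0,2,2),\quad(2,0,1),\quad(2,1,2).
\]
For a link of height $j$, the capacity of each of them, that is, $b$ times its
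number of cells, is at least
\begin{equation}
\label{eq:capacity}
 60^{-3}\,2^{\,j-r-1/3}M\ge2^j,
\end{equation}
because $M\ge2^{r+19}$.

Call a table with entries at most $b$ \emph{extreme} if it equals $b$ where
$\theta>0$ and $0$ where $\theta<0$. These are exactly the maximizers of
$\sum_i\theta(i)x(i)$, and this sum depends only on $A\Bx$. Hence, if
$\cF^{\,b}_{\Bt}$ contains an extreme table, all its tables are extreme.

\smallskip\noindent{\bf Step 3: divisibility.}
Let $\Bz$ be the difference of two extreme tables in one fiber. It vanishes
outside the blocks of weight zero, and its total over each class is zero. Let
$z^j_{pqc}$ be its total on the block $(p,q,c)$ of the link $[+1,j]$, and put
$\alpha_j=z^j_{011}$. For $2\le j\le r$, the two classes of this link and class
$1$ of its lower node give
\[
 z^j_{011}+z^j_{201}=0,\qquad z^j_{022}+z^j_{212}=0,\qquad z^j_{011}+z^j_{212}=0 .
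\]
Hence $z^j_{022}=\alpha_j$ and $z^j_{201}=-\alpha_j$. For $2\le j<r$, class $0$ of
the node $(+1,j)$ gives
\[
 0=z^j_{011}+z^j_{022}+z^{j+1}_{201}=2\alpha_j-\alpha_{j+1}.
\]
Therefore $\alpha_r$ is a multiple of $2^{r-2}$. If $\alpha_r\ne0$, then $\Bz$ has
degree at least $2^{r-2}$.

\smallskip\noindent{\bf Step 4: two tables.}
We prescribe the block totals of two extreme tables $\Bx$ and $\By$. For $\Bx$,
put the total $2^j$ on each block of $[+1,j]$ with $p=0$ and on each block of
$[-1,j]$ with $p=2$. Put $0$ on the other blocks of weight zero. For $\By$,
interchange $p=0$ and $p=2$. This is possible by \eqref{eq:capacity}.

The total of $\Bx-\By$ over each class of a link is zero. The link $[\sigma,j]$
contributes $\sigma2^{j+1}(1,0,-1)$ to the three classes of its upper node and
$-\sigma2^{j}(1,0,-1)$ to those of its lower node. The two contributions cancel at
every node, including the two identified ones. So $\Bx$ and $\By$ have the same
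total over every class.

Among the tables with the prescribed block totals and entries at most $b$, choose
$\Bx$ to minimize $\sum_{v,\ell}x_v(\ell)^2$. Suppose that
$x_v(\ell)\ge x_v(\ell')+2$ for two levels of one class. Then some cell with level
$\ell$ has a larger entry than the corresponding cell with level $\ell'$. Moving
a unit from the first to the second preserves the bound and the block totals and
decreases the sum of squares, a contradiction. So the marginals of $\Bx$ differ by
at most one within each class. Choose $\By$ in the same way. After permuting the
levels of $\By$ within classes, we have $A\Bx=A\By$.

The tables $\Bx$ and $\By$ have different totals on the block $(0,1,1)$ of
$[+1,r]$. Some step of any path between them in $\cF^{\,b}_{A\Bx}$ changes this
total. By Step 3 that step has degree at least $2^{r-2}$.
\end{proof}

The theorem also describes the dependence on the bound. For $n\times n\times n$
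tables, $\mu_b$ is of order $bn^3$ throughout the range
$1\le b\le2^{n/12}/n^3$. In terms of the degree, therefore, large bounds are more
demanding than the bound one.

\subsection{Raising the bounds by one}

In this subsection each cell may have its own bound, and the bound may be zero.

\begin{theorem}
\label{thm:plusone}
Let $\Bx,\By\in\cF_{\Bt}$ and let $\Bu$ be a table with $\Bx,\By\le\Bu$. Then
$\Bx$ and $\By$ are connected by moves of degree two through tables
$\Bw\le\Bu+\Bone$, each of which exceeds $\Bu$ in at most $\rho$ cells.
\end{theorem}

We shall travel from $\Bx$ to $\By$ through real tables with few fractional
entries. Rounding such a table down leaves a remainder that has few units compared
with the number of levels it uses. The first two lemmas show that such a remainder
can be rearranged without piling up.

Call a swap \emph{filling} if it increases two cells that were both empty. A
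sequence of filling swaps starting from $\Bg$ passes only through tables that are
at most $\max\{\Bg,\Bone\}$. For a fiber with sample size $m\ge1$, let $d_v+1$ be
the number of levels of facet $v$ with positive marginal.

\begin{lemma}
\label{lem:spread}
Every table of the fiber can be transformed by filling swaps into a table with at
least $\min\{m,\,1+\sum_vd_v\}$ occupied cells.
\end{lemma}

\begin{proof}
Suppose that $\Bg$ has fewer occupied cells. Then $g(i)\ge2$ for some $i$. A
filling swap that uses a unit of $i$ increases the number of occupied cells, so it
suffices to find one.

Assume that there is none. For each $v$ and each level $\ell\ne i_v$ with positive
marginal, choose an occupied cell $j$ with $j_v=\ell$. Let $i',j'$ be the cells
obtained from $i,j$ by exchanging their $v$th coordinates. One of $i',j'$ is
occupied. So either $\{i,i'\}$ or $\{j,j'\}$ is a pair of occupied cells that
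differ only in facet $v$, where they have the levels $i_v$ and $\ell$. The
difference of the corresponding columns of $A$ is
$\pm(\bm{e}_{v,\ell}-\bm{e}_{v,i_v})$, where $\bm{e}_{v,\ell}$ is a unit vector.
These $\sum_vd_v$ differences are linearly independent. Hence at least
$1+\sum_vd_v$ cells are occupied, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:thin}
Suppose that
\begin{equation}
\label{eq:thin}
 m\le1+\sum_{v\ne v'}d_v\qquad\text{for } v'=2,\dots,V .
\end{equation}
Then the fiber contains a zero-one table $\Bg^*$ into which every table of the
fiber can be transformed by filling swaps.
\end{lemma}

\begin{proof}
We use induction on $V$. If $V=2$, then $m\le1+d_1$, so all marginals of facet $1$
are at most one. All tables of the fiber are then zero-one, and every swap that
changes a table is filling. Since swaps connect the fiber, any $\Bg^*$ will do.

Let $V\ge3$. By Lemma~\ref{lem:spread} we can fix a two-way table $\Bh$ with the
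given marginals in facets $1$ and $2$ and with at least $\min\{m,1+d_1+d_2\}$
occupied cells.

Let $\Bg$ be any table of the fiber, and consider the $(V-1)$-way table obtained by
summing over facet $2$. By Lemma~\ref{lem:spread} and \eqref{eq:thin} with $v'=2$,
filling swaps transform it into a zero-one table. Carry out the same swaps on the
units of $\Bg$. They are filling for $\Bg$ too, since a cell with an empty
projection is empty. Now any two units differ in a facet other than $2$, so every
swap in facet $2$ that changes the table is filling. By such swaps we make the
joint marginal of facets $1$ and $2$ equal to $\Bh$.

Regard the occupied cells of $\Bh$ as the levels of a single new first facet. The
tables of our fiber with joint marginal $\Bh$ form a fiber of a $(V-1)$-way model,
and its filling swaps are filling swaps of the original model. The new facet has
$d+1$ levels, where $d\ge\min\{m-1,d_1+d_2\}$. So the new fiber satisfies
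\eqref{eq:thin}, and the induction hypothesis provides $\Bg^*$.
\end{proof}

Next we construct the path of real tables. A \emph{box} is a set
$\{\Bf\mid\Ba\le\Bf\le\Ba'\}$ of real tables, where $\Ba\le\Ba'$ are tables. It is
a \emph{cube} if $\Ba'\le\Ba+\Bone$. Let $Q(\Bf)$ be the smallest cube containing
$\Bf$, and let $B(\Bf)$ be the set of cells where $\Bf$ is not an integer. A
\emph{chain} is a finite sequence of real tables such that, of any two consecutive
terms, one lies in the smallest cube containing the other. For a linear map $\pi$,
let $\operatorname{rk}_B\pi$ be the rank of its restriction to the arrays supported
on $B$.

\begin{lemma}
\label{lem:skeleton}
Let $R$ be a box, $\pi$ a linear map, and $\Bf',\Bf''\in R$. Let $S$ be the set of
$\Bf\in R$ such that $\pi\Bf$ lies on the segment from $\pi\Bf'$ to $\pi\Bf''$.
Then there is a chain in $S$ from $\Bf'$ to $\Bf''$ whose inner terms satisfy
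\[
 |B(\Bf)|\le1+\operatorname{rk}_{B(\Bf)}\pi .
\]
\end{lemma}

\begin{proof}
The intersections of the polytope $S$ with the cubes in $R$, together with their
faces, form a polytopal subdivision of $S$. Its graph of vertices and edges is
connected. Join a vertex of $S\cap Q(\Bf')$ to a vertex of $S\cap Q(\Bf'')$ in this
graph. As inner terms take the vertices and the midpoints of the edges of this
path, in order. Both ends of an edge lie in the smallest cube containing its
midpoint, so we obtain a chain.

For an inner term $\Bf$, the convex set
$\{\tilde\Bf\in Q(\Bf)\mid\pi\tilde\Bf=\pi\Bf\}$ is contained in $S\cap Q(\Bf)$ and
has $\Bf$ in its relative interior. It is therefore contained in the vertex or edge
to which $\Bf$ belongs. Its dimension, $|B(\Bf)|-\operatorname{rk}_{B(\Bf)}\pi$, is
thus at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plusone}]
Apply Lemma~\ref{lem:skeleton} to the box $\bm{0}\le\Bf\le\Bu$, the map $A$, and the
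ends $\Bx,\By$. All terms of the resulting chain have marginals $\Bt$.

Let $\Bf$ be a term with $B=B(\Bf)\neq\emptyset$. The vector
\[
 \Bt_{\Bf}=\Bt-A\fl{\Bf}=A(\Bf-\fl{\Bf})
\]
is integral, and it is positive exactly at the levels that occur in $B$. Define $m$
and $d_v$ for the fiber of $\Bt_{\Bf}$. The columns of $A$ indexed by $B$ have rank
at most $1+\sum_vd_v$, so $|B|\le2+\sum_vd_v$. The vector $A(\lceil\Bf\rceil-\Bf)$
is also integral and positive at the same levels, and its entries in each facet add
up to $|B|-m$. Hence $|B|-m\ge d_{v'}+1$ for every $v'$. Together these give
\[
 m\le1+\sum_{v\ne v'}d_v\qquad\text{for } v'=1,\dots,V .
\]
Thus Lemma~\ref{lem:thin} applies to $\Bt_{\Bf}$; let $\Bg^*_{\Bf}$ be the zero-one
table it provides. Taking $v'=1$ and using $d_1+1\le m$, we also get
\begin{equation}
\label{eq:small}
 m\le\rho,\qquad |B|\le(d_1+1)+\rho\le2\rho .
\end{equation}

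Put $\Bx_{\Bf}=\fl{\Bf}+\Bg^*_{\Bf}$, and put $\Bx_{\Bf}=\Bf$ for integral $\Bf$. In
both cases $\Bx_{\Bf}\in\cF_{\Bt}$ and $\Bx_{\Bf}\le\Bu+\Bone$.

Let $\Bf\ne\Bf'$ be consecutive terms, in either order, with $\Bf'\in Q(\Bf)$. Then
$\Bf$ is not integral and $\Bx_{\Bf'}\ge\fl{\Bf'}\ge\fl{\Bf}$. So
$\Bx_{\Bf'}-\fl{\Bf}$ is a table with marginals $\Bt_{\Bf}$, and filling swaps
transform it into $\Bg^*_{\Bf}$. Adding $\fl{\Bf}$ gives a path from $\Bx_{\Bf'}$ to
$\Bx_{\Bf}$ whose tables are at most
\[
 \max\{\Bx_{\Bf'},\,\fl{\Bf}+\Bone\}\le\Bu+\Bone .
\]
Each of these tables consists of $\fl{\Bf}\le\Bu$ and at most $\rho$ further units,
so it exceeds $\Bu$ in at most $\rho$ cells. Concatenating these paths proves the
theorem.
\end{proof}

\subsection{A logarithmic total overflow}

We return to a constant bound $b$ and measure the overflow by
\[
 \exc(\Bw)=\sum_{i\in\cI}\max\{w(i)-b,\,0\}.
\]
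Theorem~\ref{thm:plusone} gives paths with $\exc\le\rho$. This can be improved
exponentially.

\begin{theorem}
\label{thm:log}
Any two tables $\Bx,\By\in\cF^{\,b}_{\Bt}$ are connected by moves of degree two
through tables $\Bw\in\cF_{\Bt}$ with
\[
 \exc(\Bw)\le11\,V^2\log_2(12\rho).
\]
\end{theorem}

Number the levels of each facet so that $x_v(1)\ge x_v(2)\ge\cdots$. For a real
table $\Bf$ define the tail sums and the discrepancy
\[
 T_{v,\ell}(\Bf)=\sum_{\ell'\ge\ell}f_v(\ell'),\qquad
 \disc(\Bf)=\max_{v,\ell}|T_{v,\ell}(\Bf)-T_{v,\ell}(\Bx)| .
\]
The discrepancy is a convex function. A \emph{walk} is a sequence of tables with
entries at most $b$, starting at $\Bx$ and ending at $\By$, in which consecutive
terms are equal or differ by one unit in one cell. A walk need not stay in a fiber.

We first find a walk of small discrepancy and then correct its marginals. For a
single table, rounding with control of tail sums is a known technique
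\citep{BF,Bohus}, as is its use together with a sorted order in bin packing
\citep{KK,EPR}. Here both steps must be carried out along a whole path.

\begin{lemma}
\label{lem:walk}
There is a walk whose terms have discrepancy at most
$D=8V\lceil\log_4(3\rho)\rceil+1$.
\end{lemma}

\begin{proof}
We say that a chain from $\Bx$ to $\By$ with entries at most $b$ has \emph{type}
$(s,\varepsilon)$ if all its terms satisfy $|B(\Bf)|\le s$ and
$\disc(\Bf)\le\varepsilon$. By \eqref{eq:small} there is a chain of type
$(2\rho,0)$. We claim that a chain of type $(s,\varepsilon)$ yields one of type
$(s/4+1,\,\varepsilon+8V)$.

Let $Q$ be a cube of dimension at most $s$. For each facet $v$, list the cells that
vary in $Q$ in nonincreasing order of their $v$th coordinate. Form the sums of the
entries in the first $4V$ cells, the first $8V$ cells, and so on. Let $\pi_Q$ be the
linear map consisting of these sums for all $v$. Its rank is at most $s/4$. On $Q$,
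every tail sum is the sum of a constant, at most one component of $\pi_Q$, and fewer
than $4V$ further entries. Therefore
\begin{equation}
\label{eq:close}
 \Bf,\tilde\Bf\in Q,\quad\pi_Q\Bf=\pi_Q\tilde\Bf
 \quad\Longrightarrow\quad\disc(\tilde\Bf)\le\disc(\Bf)+4V .
\end{equation}

Replace each term $\Bf$ of the chain by a vertex $\hat\Bf$ of the polytope
\[
 \{\tilde\Bf\in Q(\Bf)\mid\pi_{Q(\Bf)}\tilde\Bf=\pi_{Q(\Bf)}\Bf\}.
\]
Then $|B(\hat\Bf)|\le s/4$ and $\disc(\hat\Bf)\le\varepsilon+4V$, and the ends
$\Bx,\By$ are unchanged. Let $\Bf,\Bf'$ be consecutive terms with
$\Bf'\in Q=Q(\Bf)$. Both $\hat\Bf$ and $\hat\Bf'$ lie in $Q$. Join them by
Lemma~\ref{lem:skeleton} with $R=Q$ and $\pi=\pi_Q$. Each new term has at most
$s/4+1$ fractional entries. It has the same image under $\pi_Q$ as some point of the
segment from $\hat\Bf$ to $\hat\Bf'$. By convexity and \eqref{eq:close}, its
discrepancy is at most $\varepsilon+8V$. This proves the claim.

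After $k=\lceil\log_4(3\rho)\rceil$ repetitions, the number of fractional entries of
each term is less than $4/3+2\rho/4^k\le2$, hence at most one. Now round every term
down. This adds at most one to the discrepancy. Consecutive terms lie in a common
cube of dimension at most one, so the result is a walk.
\end{proof}

For a table $\Bw$, let $\Bw_{-v}$ be the table obtained by summing over facet $v$.

\begin{lemma}
\label{lem:correct}
Fix $v$ and a nonnegative integer $D$. Suppose that all terms of a walk satisfy
$|\Bw|\ge K$ and $T_{v,\ell}(\Bw)\le T_{v,\ell}(\Bx)+D$ for all $\ell$. Then there is
a walk each of whose terms $\Bw'$ has the following properties:
\begin{enumerate}
\item[i)] $w'_v(\ell)\le x_v(\ell)$ for all $\ell$;
\item[ii)] $|\Bw'|\ge K-2D-2$;
\item[iii)] $\Bw'_{-v}\le\Bw_{-v}$ for some term $\Bw$ of the original walk.
\end{enumerate}
\end{lemma}

\begin{proof}
View the tables as two-way tables whose columns are the levels of facet $v$. The row
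sums of $\Bw$ are then $\Bw_{-v}$.

We first correct each term separately, leaving the two ends as they are. Delete the
$D$ units with the largest $v$th coordinates, or all units if there are fewer. Now
$T_{v,\ell}(\Bw)\le T_{v,\ell}(\Bx)$ for all $\ell$. Suppose that
$w_v(\ell)>x_v(\ell)$ for some $\ell$. Then there is a level $\ell'>\ell$ with
$w_v(\ell')<x_v(\ell')$, and we take the smallest one. Since
\[
 w_v(\ell)>x_v(\ell)\ge x_v(\ell')>w_v(\ell'),
\]
some row has a larger entry in column $\ell$ than in column $\ell'$. Move a unit of
that row from $\ell$ to $\ell'$. The entries remain at most $b$. The tail sums at the
levels $\ell+1,\dots,\ell'$ increase by one, but they were strictly below those of
$\Bx$, by the choice of $\ell'$. Repeating this step, we reach a table $\hat\Bw$ that
satisfies i), with
\[
 \hat\Bw_{-v}\le\Bw_{-v},\qquad|\hat\Bw|\ge|\Bw|-D .
\]

It remains to join the corrections of two consecutive terms, which we name so that
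$\Bw\le\Bw^{+}$. Put $\Bh=\min\{\hat\Bw_{-v},\hat\Bw^{+}_{-v}\}$. Each of the two row
sum vectors falls short of $\Bw_{-v}$ by at most $D$ units in total, so
$|\Bh|\ge K-2D$. Delete units from $\hat\Bw$ and $\hat\Bw^{+}$, one at a time, until
both have row sums $\Bh$. Append to each of the two resulting tables an auxiliary row
that makes its column sums equal to $x_v(\ell)$.

The difference of the two extended tables is a sum of loops without cancellation of
signs. Apply these loops one after another, one unit at a time, as follows. If a loop
has the cells $c_1,\dots,c_{2k}$ in cyclic order and decreases those of odd index,
treat them in the order
\[
 c_1,\ c_3,\ c_2,\ c_5,\ c_4,\ \dots,\ c_{2k-1},\ c_{2k-2},\ c_{2k}.
\]
Each increase comes after the decreases in its row and its column. So no row or column
sum exceeds its initial value, and at most two units are missing at any time. Every
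entry stays between its values in the two extended tables. Dropping the auxiliary row,
we obtain tables with entries at most $b$ that satisfy i)--iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Start with the walk of Lemma~\ref{lem:walk}, whose terms satisfy $|\Bw|\ge|\Bx|-D$.
Apply Lemma~\ref{lem:correct} for $v=1,\dots,V$ in turn. By iii), each application
preserves the upper bounds on the marginals and tail sums of the other facets. We end
with a walk whose terms satisfy $A\Bw\le\Bt$ and $|\Bw|\ge|\Bx|-E$, where
$E=D+V(2D+2)$. With $L=\log_2(12\rho)$ we have $D\le4VL+1$, and so
\[
 E\le8V^2L+4VL+4V+1\le11V^2L .
\]

A \emph{completion} of a term $\Bw$ is a table of $\cF_{\Bt}$ that is at least $\Bw$.
Completions exist, since $\Bt-A\Bw$ is nonnegative and has the same total in every
facet. Each consists of $\Bw$ and at most $E$ further units, so its overflow is at most
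$E$. Any two completions of $\Bw$ are connected through completions of $\Bw$, by swaps
of the further units. Consecutive terms have a common completion, namely any completion
of the larger one. Finally, $\Bx$ and $\By$ are their own completions.
\end{proof}

\section{Consequences for some models}
\label{sec:models}

\subsection{Many-facet Rasch model}

Let the scores $x(i)\in\{0,\dots,b\}$ be independent, with
\[
 P(x(i)=k)\ \propto\ \exp\Bigl(k\sum_{v=1}^V\beta_{v,i_v}-\tau_k\Bigr).
\]
The sufficient statistic consists of $\Bt=A\Bx$ and the number of times each score
occurs. Given this statistic, $\Bx$ is uniform on a subset $\cG$ of
$\cF^{\,b}_{\Bt}$. For dichotomous responses $\cG=\cF^{\,1}_{\Bt}$.

If only the scores $0$ and $b$ occur, then $\cG$ is a fiber of zero-one tables
multiplied by $b$. Hence, by Theorem~\ref{thm:degree}, for $V\ge3$ any set of moves
that connects every $\cG$ contains a move changing at least
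$2^{-22}\min\{I,2^{I_3/12}\}$ of the $I$ scores. For example, with $I_1$ persons, it
takes only a suitable constant multiple of $\log I_1$ items and raters to force a move
that changes a fixed proportion of the data.

The other two theorems avoid this obstruction.

\begin{corollary}
\label{cor:mcmc}
Let $\Omega$ be either $\cF^{\,b+1}_{\Bt}$ or the set of $\Bw\in\cF_{\Bt}$ with
$\exc(\Bw)\le11V^2\log_2(12\rho)$, and let $0<\lambda\le1$. Run the Metropolis chain on
$\Omega$ with weights $\lambda^{\exc(\Bw)}$ from the observed table, proposing moves of
degree two uniformly at random. Its successive visits to $\cG$ form an irreducible
Markov chain on $\cG$ with uniform stationary distribution.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:plusone} or Theorem~\ref{thm:log}, the communicating class of the
observed table contains $\cG$. A finite irreducible chain observed only on a subset is
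again irreducible, and its stationary distribution is the original one conditioned on
that subset. The weights are constant on $\cG$.
\end{proof}

So it is enough to add one artificial score $b+1$ during the simulation. The
$3\times3\times3$ example of \citet{HT} shows that some relaxation is necessary.

\subsection{Tables with structural zeros}

If some combinations of persons, items and raters are not observed, we take $u(i)=0$ on
the corresponding cells. Theorem~\ref{thm:plusone} still applies, provided that these
cells may temporarily hold one unit. The next example shows that the number $\rho$ in
that theorem is then of the right order. In particular, Theorem~\ref{thm:log} does not
extend to arbitrary bounds.

\begin{example}
There are a constant $c>0$ and arbitrarily large simple cubic bipartite graphs, with $n$
vertices on each side, in which every set $U$ of at most $n/2$ left vertices has at least
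$(1+c)|U|$ neighbors \citep[see][]{HLW}. Split the edges of such a graph into three
perfect matchings, and take these as the sets of levels of three facets. Each vertex
determines a cell, given by its three edges. Let $\Bx$ and $\By$ be the indicators of the
left and the right vertices, and put $\Bu=\Bx+\By$. All marginals of $\Bx$ and $\By$ equal
one, and $\rho=2n-1$.

In any table of this fiber, the occupied vertices are pairwise nonadjacent. Every path of
swaps from $\Bx$ to $\By$ contains a table whose set $U$ of occupied left vertices
satisfies $n/2-2\le|U|\le n/2$. This table occupies at most $n-(1+c)|U|$ right vertices.
Since it has $n$ occupied cells, at least $c(n/2-2)$ of them are structural zeros.
\end{example}

\subsection{Simple uniform hypergraphs}

Theorem~\ref{thm:degree} carries over to hypergraphs that are not partite, by the
embedding used in \citet{Liu}. An \emph{exchange of $d$ edges} replaces $d$ edges by $d$
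others and preserves all degrees.

\begin{corollary}
\label{cor:hyper}
Let $k\ge3$ and let $N$ be sufficiently large. There are two simple $k$-uniform
hypergraphs on the same $N$ vertices, with the same degrees, that are not connected
through simple hypergraphs by exchanges of fewer than $2^{-22}\fl{N/k}^k$ edges.
\end{corollary}

\begin{proof}
Take $k$ disjoint sets of $n=\fl{N/k}$ vertices as the levels of $k$ facets, and leave the
other vertices isolated. Give the vertices of facet $v$ the weight $\eta_v$, where
$\eta_1,\dots,\eta_{k-1}$ are linearly independent over $\mathbb{Q}$ and
$\sum_v\eta_v=0$. The $k$-sets of weight zero are exactly the cells. To a zero-one table
associate the hypergraph consisting of its occupied cells and all $k$-sets of positive
weight.

Such a hypergraph has the largest possible total weight, and the total weight is
determined by the degrees. So every simple hypergraph with the same degrees arises in the
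same way from a zero-one table of the same fiber. Exchanges of $d$ edges become moves of
degree at most $d$. For large $N$ we have $n^k\le2^{n/12}$, and Theorem~\ref{thm:degree}
applies.
\end{proof}

Since a simple hypergraph has at most $\binom{N}{k}$ edges, the order $N^k$ is optimal.

\section{Concluding remarks}
\label{sec:remarks}

For the many-facet Rasch model, staying inside the bounded fiber can require moves of the
largest conceivable order, whereas a slight overflow makes the moves of degree two
sufficient. Our results concern connectivity only. They do not bound the mixing time of
the chains in Corollary~\ref{cor:mcmc} or the frequency of their returns to $\cG$.

Theorems~\ref{thm:plusone} and~\ref{thm:log} construct different paths. We do not know
whether one path can have both entries at most $b+1$ and a logarithmic total overflow. Nor
do we know whether the logarithm is necessary for fixed $V$. A bounded overflow would be a
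close analogue of the single improper cell of \citet{JM}. The related rounding problem for
bin packing has recently been shown to have an unbounded additive gap \citep{OpenAI}, even
with three items per bin \citep{DA}, but we have not found a way to transfer this to
tables with a constant bound.

It would also be of interest to know for which other decomposable models it is enough to
raise the bounds by one.

\begin{thebibliography}{99}

\bibitem[Beck and Fiala(1981)]{BF}
J.~Beck and T.~Fiala.
``Integer-making'' theorems.
\emph{Discrete Appl. Math.}, 3:1--8, 1981.

\bibitem[Behrens et~al.(2013)]{Behrens}
S.~Behrens, C.~Erbes, M.~Ferrara, S.~G. Hartke, B.~Reiniger, H.~Spinoza and C.~Tomlinson.
New results on degree sequences of uniform hypergraphs.
\emph{Electron. J. Combin.}, 20(4):P14, 2013.

\bibitem[Bohus(1990)]{Bohus}
G.~Bohus.
On the discrepancy of 3 permutations.
\emph{Random Structures Algorithms}, 1:215--220, 1990.

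\bibitem[Bunea and Besag(2000)]{BB}
F.~Bunea and J.~Besag.
MCMC in $I\times J\times K$ contingency tables.
\emph{Fields Inst. Commun.}, 26:25--36, 2000.

\bibitem[De~Loera and Onn(2006)]{DO}
J.~A. De~Loera and S.~Onn.
Markov bases of three-way tables are arbitrarily complicated.
\emph{J. Symbolic Comput.}, 41:173--181, 2006.

\bibitem[Diaconis and Sturmfels(1998)]{DS}
P.~Diaconis and B.~Sturmfels.
Algebraic algorithms for sampling from conditional distributions.
\emph{Ann. Statist.}, 26:363--397, 1998.

\bibitem[Doron-Arad(2026)]{DA}
I.~Doron-Arad.
Additive $\Omega(\log^*\mathrm{OPT})$ gap for bin packing with three items per bin.
arXiv:2611.09447, 2026.

\bibitem[Eisenbrand et~al.(2013)]{EPR}
F.~Eisenbrand, D.~P\'alv\"olgyi and T.~Rothvo{\ss}.
Bin packing via discrepancy of permutations.
\emph{ACM Trans. Algorithms}, 9(3):24, 2013.

\bibitem[Hara and Takemura(2009)]{HT}
H.~Hara and A.~Takemura.
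Connecting tables with zero-one entries by a subset of a Markov basis.
arXiv:0908.4461, 2009.

\bibitem[Holmes(2019)]{Holmes}
D.~Holmes.
The norm of the saturation of a binomial ideal, and applications to Markov bases.
arXiv:1907.10268, 2019.

\bibitem[Hoory et~al.(2006)]{HLW}
S.~Hoory, N.~Linial and A.~Wigderson.
Expander graphs and their applications.
\emph{Bull. Amer. Math. Soc.}, 43:439--561, 2006.

\bibitem[Hubai et~al.(2024)]{Hubai}
A.~Hubai, T.~R. Mezei, F.~B\'eres, A.~Bencz\'ur and I.~Mikl\'os.
Constructing and sampling partite, 3-uniform hypergraphs with given degree sequence.
\emph{PLoS ONE}, 19, 2024.

\bibitem[Jacobson and Matthews(1996)]{JM}
M.~T. Jacobson and P.~Matthews.
Generating uniformly distributed random Latin squares.
\emph{J. Combin. Des.}, 4:405--437, 1996.

\bibitem[Karmarkar and Karp(1982)]{KK}
N.~Karmarkar and R.~M. Karp.
An efficient approximation scheme for the one-dimensional bin-packing problem.
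In \emph{Proc. 23rd FOCS}, pages 312--320, 1982.

\bibitem[Kocay and Li(2007)]{KL}
W.~Kocay and P.~C. Li.
On 3-hypergraphs with equal degree sequences.
\emph{Ars Combin.}, 82:145--157, 2007.

\bibitem[Linacre(1989)]{Linacre}
J.~M. Linacre.
\emph{Many-facet Rasch Measurement}.
MESA Press, Chicago, 1989.

\bibitem[Liu(2013)]{Liu}
R.~I. Liu.
Nonconvexity of the set of hypergraph degree sequences.
\emph{Electron. J. Combin.}, 20(1):P21, 2013.

\bibitem[OpenAI(2026)]{OpenAI}
OpenAI.
Additive hardness and unbounded configuration gaps in bin packing.
Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[Rapallo and Yoshida(2010)]{RY}
F.~Rapallo and R.~Yoshida.
Markov bases and subbases for bounded contingency tables.
\emph{Ann. Inst. Statist. Math.}, 62:785--805, 2010.

\bibitem[Ryser(1957)]{Ryser}
H.~J. Ryser.
Combinatorial properties of matrices of zeros and ones.
\emph{Canad. J. Math.}, 9:371--377, 1957.

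\bibitem[Taylor and Zwicker(1995)]{TZ}
A.~Taylor and W.~Zwicker.
Simple games and magic squares.
\emph{J. Combin. Theory Ser. A}, 71:67--88, 1995.

\end{thebibliography}

\end{document}
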